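\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{algorithm}{Algorithm}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\dist}{dist}
\newcommand{\Prox}{\mathbf{Prox}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\R}{\mathbb{R}}

\title{A short proof of the non-ergodic convergence rate of an inertial accelerated primal-dual algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
He, Huang and Fang proved a non-ergodic $\mathcal{O}(1/k^2)$ rate for an inertial accelerated primal-dual algorithm for $\min_x\max_y f(x)+\langle Kx,y\rangle-g(y)$, where $f$ and $g$ are composite convex functions and $g$ is strongly convex. We give a short, self-contained proof of their whole theorem, with the same parameter range and the same constants. A shift of the primal variable makes the coupling in the iteration skew-symmetric, so that it drops out of the analysis. The energy is then the weighted gap plus three squares, and one computation covers both versions of the algorithm. As a by-product, we show that the entire sequence of iterates converges to a saddle point.

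\medskip
\noindent\textbf{Keywords:} Inertial accelerated primal-dual algorithm; Saddle point problem; Non-ergodic rate; Energy sequence; Convergence of iterates
\end{abstract}

\section{Introduction}

This paper concerns the saddle point problem
\begin{equation}\label{prob}
\min_{x\in\R^n}\max_{y\in\R^m}\ \cL(x,y)=f(x)+\langle Kx,y\rangle-g(y),
\qquad f=f_1+f_2,\quad g=g_1+g_2,
\end{equation}
where $K\in\R^{m\times n}$ and all four summands are convex. The functions $f_2,g_2$ are accessed through their gradients, and $f_1,g_1$ through the proximal map
\[
\Prox_{\gamma,h}(z)=\mathop{\arg\min}_w\Big\{h(w)+\frac1{2\gamma}\|w-z\|^2\Big\}.
\]

Chambolle and Pock \cite{CP11,CP16} obtained ergodic rates for problems of this type: $\mathcal{O}(1/k)$ in general, and $\mathcal{O}(1/k^2)$ when one side is strongly convex. Chen, Lan and Ouyang \cite{CLO} added Nesterov acceleration of the smooth term. Further accelerated schemes are due to Driggs et al.\ \cite{DEST}, to Luo \cite{Luo}, and, for $f_1$ a multiple of $\|\cdot\|^2$, to Condat, Sadiev and Richt\'arik \cite{CSR}. He, Huang and Fang \cite{HHF} proposed the method below. Its primal step follows either FISTA \cite{BT} (Option 1) or Tseng's scheme \cite{Tseng} (Option 2), and $\mu_g$ denotes the modulus of strong convexity of $g_1$.

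\begin{algorithm}[{\cite{HHF}}]\label{alg}
Take $u_1=x_1=x_0\in\dom f$, $v_1=v_0=y_1=y_0\in\dom g$, $\alpha,\beta>0$ and $t_1\ge1$. For $k=1,2,\dots$, put
\begin{align*}
t_{k+1}&=\min\Big\{\tfrac12\Big(1+\sqrt{1+4t_k^2}\Big),\ \sqrt{t_k^2+\beta\mu_g t_k}\Big\},
&\bar v_k&=v_k+\tfrac{t_k}{t_{k+1}}(v_k-v_{k-1}),\\
\bar x_k&=x_k+\tfrac{t_k-1}{t_{k+1}}(x_k-x_{k-1}),
&\bar y_k&=y_k+\tfrac{t_k-1}{t_{k+1}}(y_k-y_{k-1}).
\end{align*}
Then perform one of the two primal steps, followed by the dual step:
\begin{align*}
\textbf{Option 1:}\quad
x_{k+1}&=\Prox_{\alpha,f_1}\big(\bar x_k-\alpha(\nabla f_2(\bar x_k)+K^T\bar v_k)\big),\\
u_{k+1}&=x_{k+1}+(t_{k+1}-1)(x_{k+1}-x_k);\\[3pt]
\textbf{Option 2:}\quad
u_{k+1}&=\Prox_{\alpha t_{k+1},f_1}\big(u_k-\alpha t_{k+1}(\nabla f_2(\bar x_k)+K^T\bar v_k)\big),\\
x_{k+1}&=\tfrac{t_{k+1}-1}{t_{k+1}}x_k+\tfrac1{t_{k+1}}u_{k+1};\\[3pt]
\textbf{Dual step:}\quad
v_{k+1}&=\Prox_{\beta/t_{k+1},g_1}\big(v_k-\tfrac{\beta}{t_{k+1}}(\nabla g_2(\bar y_k)-Ku_{k+1})\big),\\
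y_{k+1}&=\tfrac{t_{k+1}-1}{t_{k+1}}y_k+\tfrac1{t_{k+1}}v_{k+1}.
\end{align*}
\end{algorithm}

Their main result \cite[Theorem 1]{HHF}, stated in full as Theorem \ref{main} below, gives an $\mathcal{O}(1/k^2)$ bound on the gap at $(x_k,y_k)$ under the following hypothesis.

\begin{assumption}\label{ass}
The functions $f_1,g_1$ are proper, lower semicontinuous and convex, and $g_1$ is $\mu_g$-strongly convex with $\mu_g>0$. The functions $f_2,g_2$ are convex and differentiable, and their gradients are Lipschitz continuous with constants $L_{f_2},L_{g_2}>0$. The set $\Omega$ of saddle points of \eqref{prob} is nonempty.
\end{assumption}

If $f_2$ or $g_2$ is absent or affine, its constant may be taken to be any positive number.

The only earlier proof of this theorem that we know is the original one. Its energy contains an indefinite inner product involving $K$. This term has to be controlled twice: once to show that the energy decreases, and once more to show that the energy bounds the gap. The later analyses of related algorithms in \cite[Lemma 3.1 and Theorem 4.1]{DEST} and \cite[Section 2.4]{Luo} carry a term of the same kind.

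Our proof has no such term. In the variable
\[
p_k=u_k-\alpha t_kK^T(v_k-v_{k-1}),
\]
the extrapolated point $\bar v_k$ disappears from the iteration, and both coupling terms are evaluated at the same point $(u_{k+1},v_{k+1})$. They therefore cancel by skew-symmetry. The resulting energy is the weighted gap plus three squares, and the bounds in the theorem are read off from it term by term.

The devices we use have precedents. Trading an extrapolation for a second sequence is the familiar link between the optimistic gradient method and Popov's method \cite{Popov}. The rewritten iteration has the predictor-corrector shape of \cite{LV,CHZ,DST}, which is also the starting point of \cite{CSR}. We estimate it as in the hybrid proximal extragradient framework \cite{SS,MS}. Our contribution is to observe that Algorithm \ref{alg} has this shape, under either option and for nonsmooth $f_1$, and to find an energy that exploits it on the whole parameter range of \cite{HHF}.

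Section 2 collects elementary facts, and Section 3 proves the theorem. Section 4, which is not needed for that proof, shows that the iterates converge. Section 5 concludes.

\section{Preliminaries}

Norms are Euclidean, $\|K\|$ is the operator norm, and $\partial$ is the convex subdifferential. A pair $(x^*,y^*)\in\dom f\times\dom g$ belongs to $\Omega$ when
\begin{equation}\label{saddle}
\cL(x^*,y)\le\cL(x^*,y^*)\le\cL(x,y^*)\qquad\text{for all }(x,y)\in\dom f\times\dom g.
\end{equation}
The left inequality says that $Kx^*\in\partial g(y^*)$. For a compact set $\cB_1\times\cB_2$ that meets $\Omega$, the partial primal-dual gap of \cite{CP11} is
\[
\mathcal{G}_{\cB_1\times\cB_2}(x',y')=\max_{y\in\cB_2}\cL(x',y)-\min_{x\in\cB_1}\cL(x,y').
\]

For vectors $a,b,c,d$ and $0<\theta<1$ we have
\begin{gather}
2\langle a-b,c-d\rangle=\|a-d\|^2-\|b-d\|^2+\|c-b\|^2-\|c-a\|^2,\label{four}\\
\theta\|a+b\|^2-\|a\|^2\le\tfrac{\theta}{1-\theta}\|b\|^2.\label{young}
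\end{gather}
The identity follows by expansion. The inequality, a form of Young's, is the convexity of $\|\cdot\|^2$ applied to $a+b=\theta\frac a\theta+(1-\theta)\frac b{1-\theta}$.

\begin{lemma}\label{lem:t}
There is $\rho>0$ such that, for all $k\ge1$,
\[
t_k+\rho\le t_{k+1}\le t_k+1\qquad\text{and}\qquad t_{k+1}(t_{k+1}-1)\le t_k^2 .
\]
If $\beta\mu_g>1+1/t_1$, the last inequality is an equality.
\end{lemma}

\begin{proof}
Clearly $\{t_k\}$ increases. The first entry $s$ of the minimum defining $t_{k+1}$ satisfies $s(s-1)=t_k^2$ and $t_k+\frac12\le s\le t_k+1$. The second entry exceeds $t_k$ by $\beta\mu_g/(1+\sqrt{1+\beta\mu_g/t_k})$, which increases with $k$. This gives the inequalities. If $\beta\mu_g>1+1/t_1$, then $s^2=t_k^2+s\le t_k^2+t_k+1\le t_k^2+\beta\mu_gt_k$, so $t_{k+1}=s$.
\end{proof}

The next lemma is the usual estimate behind accelerated gradient methods; compare \cite{BT,Tseng} and \cite[Lemma 2.2]{CSR}.

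\begin{lemma}\label{lem:avg}
Let $h=h_1+h_2$, where $h_1$ is proper and $\sigma$-strongly convex with $\sigma\ge0$, and $h_2$ is convex with $L$-Lipschitz gradient. Let $t\ge1$ and $z,q\in\dom h$, let $z^+,\bar z$ be arbitrary, and put $w=tz^+-(t-1)z$. If $s-\nabla h_2(\bar z)\in\partial h_1(w)$, then
\[
t\,h(z^+)-(t-1)h(z)-h(q)\le\langle s,w-q\rangle+\frac{tL}2\|z^+-\bar z\|^2-\frac\sigma2\|w-q\|^2 .
\]
If instead $s-\nabla h_2(\bar z)\in\partial h_1(z^+)$, the same holds without the last term.
\end{lemma}

\begin{proof}
We bound the contributions of $h_1$ and $h_2$ separately and add. Suppose that a function $\phi$ satisfies $\phi(z^+)-\phi(r)\le\langle\xi,z^+-r\rangle+\varepsilon$ for all $r$. Adding $t-1$ times the case $r=z$ to the case $r=q$ gives
\[
t\,\phi(z^+)-(t-1)\phi(z)-\phi(q)\le\langle\xi,w-q\rangle+t\varepsilon .
\]
This applies to $h_2$ with $\xi=\nabla h_2(\bar z)$ and $\varepsilon=\frac L2\|z^+-\bar z\|^2$, by convexity and the descent inequality $h_2(z^+)\le h_2(\bar z)+\langle\xi,z^+-\bar z\rangle+\varepsilon$ \cite[Theorem 2.1.5]{Nes}. It applies to $h_1$ with $\varepsilon=0$ when $\xi\in\partial h_1(z^+)$. When $\xi\in\partial h_1(w)$, we use that $z^+$ is a convex combination of $z$ and $w$:
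\[
t\,h_1(z^+)-(t-1)h_1(z)-h_1(q)\le h_1(w)-h_1(q)\le\langle\xi,w-q\rangle-\frac\sigma2\|w-q\|^2.\qedhere
\]
\end{proof}

\section{Convergence rate analysis}

We work under Assumption \ref{ass} and the parameter conditions of \cite{HHF}:
\begin{equation}\label{par}
\alpha\beta\|K\|^2<(1-\alpha L_{f_2})\Big(1-\frac{\beta L_{g_2}}{t_1^2}\Big),
\qquad \alpha<\frac1{L_{f_2}},\qquad \beta<\frac{t_1^2}{L_{g_2}} .
\end{equation}
Put $\theta=\alpha L_{f_2}\in(0,1)$, $\kappa=\theta/(1-\theta)$ and
\[
p_k=u_k-\alpha t_kK^T(v_k-v_{k-1}).
\]
The iterates $(x_k,y_k)$ stay in the convex set $\dom f\times\dom g$. For $(x,y)$ in this set, define the gap $H_k(x,y)=\cL(x_k,y)-\cL(x,y_k)$ and the energy
\begin{equation}\label{energy}
\cE_k(x,y)=t_k^2H_k(x,y)+\frac1{2\alpha}\|p_k-x\|^2+\frac{t_{k+1}^2}{2\beta}\|v_k-y\|^2+\frac\kappa{2\alpha}\|u_k-p_k\|^2 .
\end{equation}

\medskip\noindent\textbf{The iteration in terms of $p_k$.}
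Under both options,
\begin{equation}\label{avg}
u_{k+1}=t_{k+1}x_{k+1}-(t_{k+1}-1)x_k,\qquad u_{k+1}-u_k=t_{k+1}(x_{k+1}-\bar x_k),
\end{equation}
and likewise with $(y,v)$ in place of $(x,u)$. The first identity is part of the algorithm. The second follows by subtracting $u_k=x_k+(t_k-1)(x_k-x_{k-1})$ from it.

The optimality condition of the primal step, multiplied by $t_{k+1}$ in Option 1, therefore reads
\[
u_{k+1}=u_k-\alpha t_{k+1}(a_k+K^T\bar v_k)=p_k-\alpha t_{k+1}(a_k+K^Tv_k),
\]
where $a_k-\nabla f_2(\bar x_k)$ lies in $\partial f_1(x_{k+1})$ (Option 1) or in $\partial f_1(u_{k+1})$ (Option 2). Subtract $\alpha t_{k+1}K^T(v_{k+1}-v_k)$. Together with the optimality condition of the dual step, this gives
\begin{equation}\label{skew}
p_k-p_{k+1}=\alpha t_{k+1}(a_k+K^Tv_{k+1}),\qquad
v_k-v_{k+1}=\frac{\beta}{t_{k+1}}(b_k-Ku_{k+1}),
\end{equation}
where $b_k-\nabla g_2(\bar y_k)\in\partial g_1(v_{k+1})$.

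\begin{lemma}\label{lem:E}
For all $(x,y)\in\dom f\times\dom g$ and $k\ge1$,
\[
\cE_{k+1}(x,y)-\cE_k(x,y)\le\big(t_{k+1}(t_{k+1}-1)-t_k^2\big)H_k(x,y).
\]
\end{lemma}

\begin{proof}
Write $t=t_{k+1}$ and $H_k=H_k(x,y)$. By Lemma \ref{lem:avg} and \eqref{avg},
\begin{align}
tf(x_{k+1})-(t-1)f(x_k)-f(x)&\le\langle a_k,u_{k+1}-x\rangle+\tfrac{L_{f_2}}{2t}\|u_{k+1}-u_k\|^2,\notag\\
tg(y_{k+1})-(t-1)g(y_k)-g(y)&\le\langle b_k,v_{k+1}-y\rangle+\tfrac{L_{g_2}}{2t}\|v_{k+1}-v_k\|^2-\tfrac{\mu_g}2\|v_{k+1}-y\|^2.\label{gineq}
\end{align}
Add these two inequalities to the skew-symmetry identity
\[
\langle Ku_{k+1},y\rangle-\langle Kx,v_{k+1}\rangle=\langle K^Tv_{k+1},u_{k+1}-x\rangle-\langle Ku_{k+1},v_{k+1}-y\rangle .
\]
By \eqref{avg}, the left sides sum to $tH_{k+1}-(t-1)H_k$. By \eqref{skew}, the inner products on the right sum to
\[
\frac1{\alpha t}\langle p_k-p_{k+1},u_{k+1}-x\rangle+\frac t\beta\langle v_k-v_{k+1},v_{k+1}-y\rangle .
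\]
Multiplying by $t$ and expanding these by \eqref{four}, we obtain
\begin{equation}\label{step}
\begin{aligned}
t^2H_{k+1}-t(t-1)H_k\le{}&\frac1{2\alpha}\big(\|p_k-x\|^2-\|p_{k+1}-x\|^2+R\big)\\
&+\frac{t^2}{2\beta}\|v_k-y\|^2-\frac{t^2+\beta\mu_gt}{2\beta}\|v_{k+1}-y\|^2,
\end{aligned}
\end{equation}
where
\[
R=\Big[\theta\|u_{k+1}-u_k\|^2-\|u_{k+1}-p_k\|^2\Big]
+\Big[\|u_{k+1}-p_{k+1}\|^2-\frac\alpha\beta(t^2-\beta L_{g_2})\|v_{k+1}-v_k\|^2\Big].
\]
The first bracket is at most $\kappa\|u_k-p_k\|^2$, by \eqref{young}. The second is at most $-\kappa\|u_{k+1}-p_{k+1}\|^2$, because the definition of $p_{k+1}$, condition \eqref{par} and $t\ge t_1$ give
\begin{equation}\label{usepar}
(1+\kappa)\|u_{k+1}-p_{k+1}\|^2\le\frac{\alpha^2\|K\|^2t^2}{1-\theta}\|v_{k+1}-v_k\|^2
\le\frac\alpha\beta(t^2-\beta L_{g_2})\|v_{k+1}-v_k\|^2 .
\end{equation}
Inserting these two bounds and $t^2+\beta\mu_gt\ge t_{k+2}^2$ into \eqref{step} proves the lemma.
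\end{proof}

\begin{theorem}[{He, Huang and Fang \cite[Theorem 1]{HHF}}]\label{main}
Let Assumption \ref{ass} and \eqref{par} hold, let $\{(x_k,y_k,u_k,v_k)\}_{k\ge1}$ be produced by Algorithm \ref{alg} with either option, and let $(x^*,y^*)\in\Omega$. Write
\begin{equation}\label{E1}
\cE_1(x,y)=t_1^2\big(\cL(x_1,y)-\cL(x,y_1)\big)+\frac1{2\alpha}\|x_1-x\|^2+\frac{t_2^2}{2\beta}\|y_1-y\|^2 .
\end{equation}
Then $y^*$ is unique, and the following statements hold.
\begin{itemize}
\item[(a)] For all $k\ge1$,
\[
\cL(x_k,y^*)-\cL(x^*,y_k)\le\frac{\cE_1(x^*,y^*)}{t_k^2}.
\]
If $\beta\mu_g>1+1/t_1$, then for each compact set $\cB_1\times\cB_2$ that meets $\Omega$,
\[
\mathcal{G}_{\cB_1\times\cB_2}(x_k,y_k)\le\frac1{t_k^2}\max_{(x,y)\in\cB_1\times\cB_2}\cE_1(x,y).
\]
\item[(b)] The sequence $\{(x_k,y_k,u_k,v_k)\}_{k\ge1}$ is bounded, and
\begin{gather*}
\|y_k-y^*\|^2\le\frac{2\cE_1(x^*,y^*)}{\mu_gt_k^2},\qquad
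\|v_k-y^*\|^2\le\frac{2\beta\cE_1(x^*,y^*)}{t_{k+1}^2},\\
\|x_k-x_{k-1}\|=\mathcal{O}(1/t_k),\qquad \|y_k-y_{k-1}\|=\mathcal{O}(1/t_k^2).
\end{gather*}
\item[(c)] If $\beta\mu_g>1+1/t_1$, all limit points of $\{(x_k,y_k)\}_{k\ge1}$ lie in $\Omega$.
\end{itemize}
\end{theorem}

\begin{proof}
Since $p_1=u_1=x_1$ and $v_1=y_1$, formula \eqref{E1} agrees with \eqref{energy}. By Lemma \ref{lem:t}, the right side in Lemma \ref{lem:E} is nonpositive at $(x^*,y^*)$, where $H_k\ge0$. If $\beta\mu_g>1+1/t_1$, it vanishes at every $(x,y)\in\dom f\times\dom g$. In both situations,
\begin{equation}\label{chain}
t_k^2H_k(x,y)\le\cE_k(x,y)\le\cE_1(x,y).
\end{equation}

(a) The first bound is \eqref{chain} at $(x^*,y^*)$. For the second, maximize \eqref{chain} over $\cB_1\times\cB_2$. Points outside $\dom f\times\dom g$ contribute $-\infty$ to both sides.

(b) The four terms of $\cE_k(x^*,y^*)$ are nonnegative, so each is at most $\cE_1(x^*,y^*)$. The first term gives the bound on $y_k$, since strong convexity and $Kx^*\in\partial g(y^*)$ imply
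\[
H_k(x^*,y^*)\ge\cL(x^*,y^*)-\cL(x^*,y_k)\ge\frac{\mu_g}2\|y_k-y^*\|^2 .
\]
As $t_k\to\infty$, this also shows that $y^*=\lim y_k$ is unique. The third term gives the bound on $v_k$. The second and fourth show that $\{u_k\}$ is bounded. Hence $\{x_k\}$ is bounded, because $x_k$ is a convex combination of $u_1,\dots,u_k$ by \eqref{avg}. Finally, \eqref{avg} and $t_k\le2t_{k-1}$ give, for $k\ge2$,
\[
t_k(x_k-x_{k-1})=u_k-x_{k-1}=\mathcal{O}(1),\qquad
t_k(y_k-y_{k-1})=v_k-y_{k-1}=\mathcal{O}(1/t_k).
\]

(c) For fixed $(x,y)\in\dom f\times\dom g$, the gap $H_k(x,y)$ is $f(x_k)+g(y_k)$ plus an affine function of $(x_k,y_k)$. By \eqref{chain} and lower semicontinuity, any limit point $(x^\infty,y^\infty)$ thus lies in $\dom f\times\dom g$ and satisfies $\cL(x^\infty,y)\le\cL(x,y^\infty)$. The choices $x=x^\infty$ and $y=y^\infty$ give the two halves of \eqref{saddle}.
\end{proof}

\begin{remark}
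By Lemma \ref{lem:t}, $t_k\ge t_1+\rho(k-1)$. The bounds in (a) are therefore $\mathcal{O}(1/k^2)$.
\end{remark}

\begin{remark}
The energy in \cite{HHF} contains the terms
\[
\frac1{2\alpha}\|u_k-x\|^2-t_k\langle K(u_k-x),v_k-v_{k-1}\rangle,
\]
and $p_k$ is their minimizer in $x$. That energy differs from \eqref{energy} by a term that is independent of $(x,y)$ and vanishes at $k=1$, which is why the constants agree. The following parts of the original argument are no longer needed.
\begin{itemize}
\item The separate estimates of four energy increments, two of them in one version for each option. They are replaced by \eqref{step}.
\item The choice of an auxiliary parameter to absorb the cross term, and the separate proof of a lower bound for the energy. The condition on $\|K\|$ is now used once, in \eqref{usepar}.
\item The two lemmas on sequences imported from earlier work \cite[Lemmas 2 and 4]{HHF}. In particular, the bounds on $x_k$ and $x_k-x_{k-1}$ come directly from \eqref{avg}.
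\end{itemize}
\end{remark}

\section{Convergence of the iterates}

The same energy strengthens part (c): the condition on $\beta\mu_g$ can be dropped, and there is only one limit point. The idea of subtracting the energies at two limit points and then averaging is taken from the work of Jang and Ryu \cite{JR} and Bo\c{t}, Fadili and Nguyen \cite{BFN} on Nesterov's method. It was applied to a different primal-dual algorithm in \cite{CSR}.

\begin{theorem}\label{conv}
Under Assumption \ref{ass} and \eqref{par}, the sequence $\{(x_k,y_k)\}_{k\ge1}$ produced by Algorithm \ref{alg} converges to a point of $\Omega$.
\end{theorem}

\begin{proof}
By Theorem \ref{main}(b), $\{x_k\}$ and $\{u_k\}$ are bounded, and $y_k,\bar y_k,v_k\to y^*$. We need two further facts.

First, put $d_k=t_k(v_k-v_{k-1})$. Since \eqref{par} is strict, the last inequality in \eqref{usepar} has slack at least $\delta\|d_{k+1}\|^2$ for a fixed $\delta>0$. Hence $\cE_{k+1}(x^*,y^*)+\frac{\delta}{2\alpha}\|d_{k+1}\|^2\le\cE_k(x^*,y^*)$. It follows that $d_k\to0$ and $u_k-p_k\to0$.

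Second, for every convex $\phi:\R^n\to[0,\infty)$,
\begin{equation}\label{toep}
\phi(u_k)\to0\quad\Longrightarrow\quad\phi(x_k)\to0 .
\end{equation}
Indeed, for $\varepsilon>0$ and large $k$, \eqref{avg} gives $\phi(x_{k+1})-\varepsilon\le(1-1/t_{k+1})(\phi(x_k)-\varepsilon)$. Since $\sum_k1/t_k=\infty$ by Lemma \ref{lem:t}, we get $\limsup\phi(x_k)\le\varepsilon$.

\medskip\noindent\textbf{Step 1: limit points are saddle points.}
Let $C$ be the closed convex set $\{x:Kx\in\partial g(y^*)\}$. By \eqref{skew},
\[
Ku_{k+1}-d_{k+1}/\beta-\nabla g_2(\bar y_k)\in\partial g_1(v_{k+1}).
\]
The graph of $\partial g_1$ is closed, so all limit points of $\{u_k\}$ lie in $C$. Thus $\dist(u_k,C)\to0$, and by \eqref{toep} every limit point $x'$ of $\{x_k\}$ lies in $C$. Moreover $\cL(x_k,y^*)-\cL(x^*,y^*)\le H_k(x^*,y^*)\to0$, so $x'$ minimizes $\cL(\cdot,y^*)$ by lower semicontinuity. Hence $(x',y^*)\in\Omega$.

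\medskip\noindent\textbf{Step 2: the limit point is unique.}
For a limit point $x'$, put $\xi=Kx'-\nabla g_2(y^*)\in\partial g_1(y^*)$ and $\tilde g=\langle\xi,\cdot\rangle+g_2$. Strong monotonicity of $\partial g_1$ gives
\[
\langle\xi+\nabla g_2(\bar y_k),v_{k+1}-y^*\rangle\le\langle b_k,v_{k+1}-y^*\rangle-\mu_g\|v_{k+1}-y^*\|^2 .
\]
With Lemma \ref{lem:avg} for $h=\tilde g$ and $\sigma=0$, this shows that \eqref{gineq} holds at $y=y^*$ with $\tilde g$ in place of $g$. The proof of Lemma \ref{lem:E} uses the values of $g$ only through \eqref{gineq}. So that lemma remains true at $(x',y^*)$ when $g$ is replaced by $\tilde g$ in $H_k$, which then becomes
\[
\big[\cL(x_k,y^*)-\min_x\cL(x,y^*)\big]+\big[g_2(y_k)-g_2(y^*)-\langle\nabla g_2(y^*),y_k-y^*\rangle\big]\ge0 .
\]
The modified energy is therefore nonnegative and nonincreasing, so it converges. It depends on $x'$ only through the term $\frac1{2\alpha}\|p_k-x'\|^2$.

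Subtracting the modified energies of two limit points $x',x''$, we find that $\langle p_k,x'-x''\rangle$ has a limit $\ell$. Then $\langle u_k,x'-x''\rangle\to\ell$, and \eqref{toep} with $\phi=|\langle\cdot,x'-x''\rangle-\ell|$ gives $\langle x_k,x'-x''\rangle\to\ell$. Hence $\langle x',x'-x''\rangle=\langle x'',x'-x''\rangle$, that is, $x'=x''$.
\end{proof}

\section{Conclusions}

After one shift of the primal variable, both options of the algorithm of He, Huang and Fang take the form \eqref{skew}, whose coupling is skew-symmetric. Their theorem then follows, with its original constants, from one inequality for an energy made of the gap and three squares. The same inequality leads to convergence of the iterates for all parameters satisfying \eqref{par}.

\end{document}
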